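\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ph}{\widehat{\mathcal{P}}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Hh}{\widehat{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Single-cycle Null-space Preconditioners\\ and Their Convergence Factors for the\\ Time-harmonic Maxwell Saddle-point System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiang, Zhang and Zou analyzed a null-space preconditioner for the edge element saddle-point system of the time-harmonic Maxwell equations, assuming exact inner solves. We replace each inner solve by a single cycle. If the Maxwell cycle is of Hiptmair--Xu type and shares its Poisson cycle with the outer formula, two terms cancel, and the preconditioned matrix becomes a compact perturbation, uniformly in the mesh, of a positive definite one.

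Let the spectra produced by the cycles lie in $[a,b]$, and let $\kappa=b/a$. The preconditioner is non-singular when its parameter satisfies $\eta>\kappa k^2$, and this threshold is sharp. If $\eta$ exceeds it by a fixed factor and the system is non-singular, GMRES converges with any factor above the CG bound $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, after a delay of $O(1+\eta^{3/2})$ steps plus a logarithmic resonance term. For lowest-order elements on shape-regular meshes with $kh$ small and $\eta=2\kappa k^2$, the delay is $O(k^3)$ for most large wave numbers $k$.

For fixed non-resonant $k$, the mesh-independent asymptotic factor equals that of CG for the definite Maxwell problem. With the same cycles, the block diagonal preconditioner asymptotically needs at least the steps of the definite Maxwell and Poisson problems together. If both spectra fill $[a,b]$, it needs at least $1+\sqrt\kappa$ times as many steps as the null-space preconditioner.
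\end{abstract}

{\bf AMS subject classifications}: 65F08, 65F10, 65N22, 65N30

\section{Introduction}

This work is concerned with the iterative solution of the saddle-point system
\begin{equation}\label{eq:K}
\K\begin{pmatrix}u\\ p\end{pmatrix}\equiv
\begin{pmatrix}A-k^2M&B^T\\ B&0\end{pmatrix}
\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},
\end{equation}
with $A,M\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{m\times n}$ and wave number $k\ge0$. It discretizes the time-harmonic Maxwell equations
\[
\nabla\times\nabla\times u-k^2u+\nabla p=J,\quad \nabla\cdot u=0\ \text{ in }\Omega,
\qquad u\times \mathbf{n}=0,\quad p=0\ \text{ on }\partial\Omega
\]
by lowest-order edge and nodal elements on a tetrahedral mesh of size $h$. The domain $\Omega\subset\mathbb{R}^3$ is a simply connected Lipschitz polyhedron with connected boundary. Thus $A$ is the curl-curl matrix and $M$ is the mass matrix. We write $C$ for the discrete gradient, whose columns form a basis of $\ker(A)$, and $L$ for the discrete Laplacian.

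For a parameter $\eta>k^2$, let $\tau=\eta-k^2$ and $H=A+\tau M$. The block diagonal preconditioner
\[
\mathcal{M}=\diag(H,\ \eta^{-1}L)
\]
goes back to Greif and Sch\"otzau \cite{GS}. Extending a construction of Estrin and Greif \cite{EG} for $k=0$, Xiang, Zhang and Zou \cite{XZZ} proposed the null-space preconditioner
\begin{equation}\label{eq:P}
\mathcal{P}^{-1}=\begin{pmatrix}H^{-1}-\tau^{-1}CL^{-1}C^T&CL^{-1}\\ L^{-1}C^T&k^2L^{-1}\end{pmatrix}.
\end{equation}
They showed that $\mathcal{P}^{-1}\K$ is self-adjoint in a special inner product. Its spectrum differs from that of $\mathcal{M}^{-1}\K$ only in that the eigenvalue $-\eta/\tau$, of multiplicity $m$, has moved to $1$.

That analysis assumes exact solves with $H$ and $L$. Under this assumption the extra eigenvalue costs at most two steps in the worst case (see Subsection~\ref{sec:compare}), so the two preconditioners are nearly indistinguishable. In practice one has only cycles that approximate $H^{-1}$ and $L^{-1}$. We therefore ask: \emph{what does the null-space formula \eqref{eq:P} gain when every inner solve is replaced by one cycle?}

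Let $G$ be a symmetric positive definite cycle for $L$. The Hiptmair--Xu preconditioner \cite{HX} for $H$ has the form
\begin{equation}\label{eq:HX}
\Hh^{-1}=R+\tau^{-1}CGC^T,
\end{equation}
where $R$ consists of a smoother and a vector Laplace cycle. If we insert \eqref{eq:HX} into \eqref{eq:P} and use the \emph{same} $G$ in place of $L^{-1}$, the terms with $\tau^{-1}$ cancel. The single-cycle versions of the two preconditioners are
\begin{equation}\label{eq:Ph}
\Ph^{-1}=\begin{pmatrix}R&CG\\ GC^T&k^2G\end{pmatrix},\qquad
\Mh^{-1}=\begin{pmatrix}R+\tau^{-1}CGC^T&0\\ 0&\eta G\end{pmatrix}.
\end{equation}
Each takes one application of $R$ and two of $G$. We shall use the following assumptions, where $\lambda_j$ denotes the $j$th largest eigenvalue.
\begin{itemize}
\item[(A1)] $R$ is symmetric positive semidefinite, and the eigenvalues of $\Hh^{-1}H$ and $GL$ lie in $[a,b]$, where $0<a<b$. We put $\kappa=b/a$.
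\item[(A2)] $\lambda_j(RM)\le c_0\,j^{-2/3}$ for all $j$.
\item[(A3)] $\eta\ge\gamma\kappa k^2$ for some $\gamma>1$.
\end{itemize}
The Appendix shows that the Hiptmair--Xu preconditioner with uniform nodal cycles satisfies (A1) and (A2) on shape-regular meshes with $\tau h^2\le1$. The constants are independent of $h$ and $\tau$.

Under (A1)--(A3) we shall show that $\Ph$ removes the effect of indefiniteness on the rate of convergence. For every non-singular $\K$, GMRES converges with any factor larger than
\[
\varrho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
the CG bound for the \emph{definite} matrix $H$. The wave number causes only an initial delay, which we bound in Theorem~\ref{th:main} and Corollary~\ref{co:k3}. For fixed non-resonant $k$ we then determine the asymptotic convergence factors of both preconditioners exactly (Theorem~\ref{th:factors}). The eigenvalue $-\eta/\tau$ spreads into a reflected copy of the spectrum of $GL$. When the cycles fill $[a,b]$ with eigenvalues, this multiplies the asymptotic number of steps by at least $1+\sqrt\kappa$ (Theorem~\ref{th:price}). The special inner product, on the other hand, can be destroyed by an inner error of size $O(h^2)$ (Proposition~\ref{pr:complex}), which is why we use GMRES.

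Several earlier works are closely related. Hiptmair--Xu inner iterations for $\mathcal{M}$ were tested in \cite{LGS}. Correcting gradients with their own negative sign is familiar from hybrid smoothers \cite{BH} and from T-coercivity \cite{Ci}. The Schwarz and multigrid theories of \cite{GP,GPD} also compare the indefinite Maxwell problem with the definite one, but they require a coarse mesh that is fine enough for the given $k$. No indefinite coarse problem occurs here. Mesh-independent GMRES bounds for weakly T-coercive problems, including Maxwell's equations, appear in \cite{Tc}, where estimates explicit in $k$ are described as a topic of ongoing research.

The stability of linear convergence rates under compact perturbations is known for a fixed operator \cite{Ne,Bl}. The treatment of the resolvent as a meromorphic function, which we use in Lemma~\ref{le:transfer}, follows \cite{HN}. Weyl's law was used to count outliers for Helmholtz problems in \cite{MGSS}, and the delay caused by outliers that are blurred by rounding errors was studied in \cite{No}. Our contribution is to show that the cancellation in \eqref{eq:Ph} produces a compact perturbation, and to derive from it the threshold for $\eta$, the bound explicit in $k$, and the comparison of the two preconditioners.

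Section~\ref{sec:matrix} computes the preconditioned matrix and settles its non-singularity. Section~\ref{sec:conv} contains the convergence results. All statements refer to exact arithmetic, and we report no numerical experiments.

\section{Computing the preconditioned matrix}\label{sec:matrix}

We begin with some known facts \cite{GS,EG,XZZ}.

\begin{prop}\label{pr:basic}
It holds that $AC=0$, $MC=B^T$ and $L=BC$. The space $\ker(B)$ is the $M$-orthogonal complement of $\ker(A)$. It has an $H$-orthonormal basis $v_1,\dots,v_{n-m}$ with $Av_j=\mu_jMv_j$ and $0<\mu_1\le\mu_2\le\cdots$.
\end{prop}

The $\mu_j$ are the discrete Maxwell eigenvalues. We use the norm
\begin{equation}\label{eq:norm}
\|(u,p)\|^2=u^THu+\tau^{-1}p^TLp,
\end{equation}
and $s_j$ denotes the $j$th largest singular value in this norm, taken as zero beyond the order of the matrix. The columns of
\[
\mathcal{S}=\diag\Big(\big[\,v_1,\dots,v_{n-m},\ C(\tau L)^{-1/2}\,\big],\ (L/\tau)^{-1/2}\Big)
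\]
are orthonormal for \eqref{eq:norm}. Put
\[
\omega=\frac{k^2}{\tau},\qquad \Gamma=L^{1/2}GL^{1/2},\qquad
M_1=\diag\Big(\frac1{\mu_j+\tau}\Big),\qquad \Lambda=I-\eta M_1 .
\]
By Proposition~\ref{pr:basic}, the matrices $\K_0=\mathcal{S}^T\K\mathcal{S}$ and $\mathcal{N}=\mathcal{S}^{-1}\Ph^{-1}\mathcal{S}^{-T}$ are
\begin{equation}\label{eq:coord}
\K_0=\begin{pmatrix}\Lambda&0&0\\ 0&-\omega I&I\\ 0&I&0\end{pmatrix},\qquad
\mathcal{N}=\begin{pmatrix}R_{11}&R_{12}&0\\ R_{21}&R_{22}&\Gamma\\ 0&\Gamma&\omega\Gamma\end{pmatrix},
\end{equation}
where $(R_{ij})$ represents $R$. In particular, $\K$ is non-singular exactly when $k^2\neq\mu_j$ for all $j$. In these coordinates $\Ph^{-1}\K$ becomes $\mathcal{N}\K_0$, the mass matrix becomes $\diag(M_1,\tau^{-1}I)$, and (A1) reads
\begin{equation}\label{eq:A1}
(R_{ij})\ge0,\qquad aI\le\begin{pmatrix}R_{11}&R_{12}\\ R_{21}&R_{22}+\Gamma\end{pmatrix}\le bI,\qquad aI\le\Gamma\le bI .
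\end{equation}
Below, $c$ denotes constants that depend only on $a$, $b$, $c_0$ and $\gamma$, unless we say otherwise.

For exact solves, \eqref{eq:P} is non-singular for all $\eta>k^2$. With cycles the threshold moves.

\begin{thm}\label{th:nonsing}
Under (A1), the matrix $\Ph^{-1}$ is non-singular for $\eta>\kappa k^2$. If (A3) also holds, then $\|\mathcal{N}\|$, $\|\mathcal{N}^{-1}\|$ and $\|\K_0\|$ are at most $c$. Conversely, if $k^2<\eta\le\kappa k^2$ and $m\ge1$, there are $R$ and $G$ satisfying (A1) for which $\Ph^{-1}$ is singular.
\end{thm}

{\bf Proof.}
By \eqref{eq:A1} we have $R_{11}\ge aI$, and $\Sigma=R_{22}-R_{21}R_{11}^{-1}R_{12}$ satisfies
\[
0\le\Sigma\le R_{22}\le bI-\Gamma\le(\kappa-1)\Gamma .
\]
In the system $\mathcal{N}x=y$, the first and third rows give
\[
x_1=R_{11}^{-1}(y_1-R_{12}x_2),\qquad x_2=\Gamma^{-1}y_3-\omega x_3 .
\]
The second row then becomes
\[
(\Gamma-\omega\Sigma)x_3=y_2-R_{21}R_{11}^{-1}y_1-\Sigma\Gamma^{-1}y_3 .
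\]
Here $\Gamma-\omega\Sigma\ge(1-\omega(\kappa-1))\Gamma$, and $\omega(\kappa-1)<1$ is equivalent to $\eta>\kappa k^2$. Under (A3) we have $\omega\le1/(\gamma\kappa-1)$, so that $\omega\le c$ and $\omega(\kappa-1)\le1/\gamma$. The three bounds follow, since also $\|\Lambda\|\le\max\{1,\omega\}$.

For the converse, let $R_*=H^{-1}-\tau^{-1}CL^{-1}C^T$, which is represented by $\diag(I,0)$. Choose $z\in\ker(A)$ with $z^THz=1$, and take $G=aL^{-1}$ and $R=a(R_*+\omega^{-1}zz^T)$. The eigenvalues of $\Hh^{-1}H$ are $a$ and $a\eta/k^2\le b$, and $\Gamma-\omega\Sigma$ is singular. \hfill$\Box$

\medskip
The next result is the basis of our analysis. It expresses $\Ph^{-1}\K$ through the two preconditioned definite matrices.

\begin{thm}\label{th:split}
It holds that $\Ph^{-1}\K=\mathcal{D}+\mathcal{F}$, where
\begin{equation}\label{eq:split}
\mathcal{D}=\begin{pmatrix}\Hh^{-1}H&0\\ 0&GL\end{pmatrix},\qquad
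\mathcal{F}=\begin{pmatrix}-\eta RM&RMC\\ 0&0\end{pmatrix}.
\end{equation}
Under (A1)--(A3), the matrix $\mathcal{D}$ is self-adjoint for \eqref{eq:norm} with spectrum in $[a,b]$, and
\begin{equation}\label{eq:sv}
s_j(\mathcal{F})\le c\min\{1,\ \eta^{1/2}j^{-1/3}\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:weyl}
\frac{a}{\mu_j+\tau}\le c_0j^{-2/3},\qquad \lambda_j(R_{22})\le c_0\tau j^{-2/3}.
\end{equation}
\end{thm}

{\bf Proof.}
Since $C^TH=\tau B$, we have $\Hh^{-1}H=RH+CGB$. The $(1,1)$ block of $\Ph^{-1}\K$ is therefore
\[
R(H-\eta M)+CGB=\Hh^{-1}H-\eta RM .
\]
The $(2,1)$ block is $GC^T(A-k^2M)+k^2GB=0$. The other two blocks are $RB^T=RMC$ and $GC^TB^T=GL$. This proves \eqref{eq:split}, and the claim about $\mathcal{D}$ is \eqref{eq:A1}.

Theorem~\ref{th:nonsing} gives $\|\mathcal{F}\|\le\|\mathcal{N}\|\|\K_0\|+b\le c$. The non-zero component of $\mathcal{F}$ is the composition of
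\[
(u,p)\mapsto M^{1/2}(Cp-\eta u),\qquad x\mapsto R^{1/2}M^{1/2}x,\qquad x\mapsto R^{1/2}x .
\]
We use the Euclidean norm in the intermediate spaces. The first map has norm at most $(\tau+\eta^2/\tau)^{1/2}\le c\eta^{1/2}$, because $\eta/\tau=1+\omega\le c$. The second has singular values $\lambda_j(RM)^{1/2}$. The third has norm at most $b^{1/2}$, because $R\le bH^{-1}$. So \eqref{eq:sv} follows from (A2).

Finally, $RM$ is similar to a symmetric matrix with diagonal blocks $M_1^{1/2}R_{11}M_1^{1/2}\ge aM_1$ and $\tau^{-1}R_{22}$. Interlacing and (A2) give \eqref{eq:weyl}. \hfill$\Box$

\medskip
The cancellation is essential for \eqref{eq:sv}. Unlike $RM$, the matrix $\Hh^{-1}M$ has at least $m$ eigenvalues that are not smaller than $a/\tau$.

We close this section by showing that self-adjointness need not survive even a very small inner error.

\begin{prop}\label{pr:complex}
Let $k>0$, $m\ge1$, and let $\mu=\mu_j>k^2$. There is a positive semidefinite rank-one perturbation $R$ of $R_*$ such that, with $G=L^{-1}$, the eigenvalues of $\Hh^{-1}H$ lie in $[1,1+2\tau/\mu]$ and $\Ph^{-1}\K$ has non-real eigenvalues.
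\end{prop}

{\bf Proof.}
Take $z$ as in the proof of Theorem~\ref{th:nonsing}. Put $t=\tau/\mu$, $\lambda=(\mu-k^2)/(\mu+\tau)$ and $R=R_*+t(v_j+z)(v_j+z)^T$. The eigenvalues of $\Hh^{-1}H$ are $1$ and $1+2t$. The span of $(v_j,0)$ and $(z,0)$ is invariant under $\Ph^{-1}\K$, which acts on it as
\[
\begin{pmatrix}(1+t)\lambda&-t\omega\\ t\lambda&1-t\omega\end{pmatrix}.
\]
Both diagonal entries equal $1-k^2/\mu$, so the eigenvalues are $1-k^2/\mu\pm \mathrm{i}\,t\sqrt{\lambda\omega}$. \hfill$\Box$

\medskip
On shape-regular meshes the largest $\mu_j$ is at least of order $h^{-2}$. For fixed $\tau$, a relative inner error of size $O(h^2)$ can thus rule out every inner product in which the preconditioned matrix is self-adjoint.

\section{The preconditioners and their convergence properties}\label{sec:conv}

Let $\mathcal{Q}_\ell$ be the set of real polynomials $q$ of degree at most $\ell$ with $q(0)=1$. GMRES applied to $X=\Ph^{-1}\K$ in the norm \eqref{eq:norm} produces preconditioned residuals with
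\[
\|r_\ell\|=\min_{q\in\mathcal{Q}_\ell}\|q(X)r_0\| .
\]
Under (A1) and (A3), $\|r_\ell\|$ is uniformly equivalent to the dual norm of the true residual, by Theorem~\ref{th:nonsing}.

\subsection{General wave numbers: an explicit estimate}

Our tool converts a residual polynomial for a symmetric matrix into one of the same degree for a perturbed matrix. It needs no information on the eigenvectors of the latter.

\begin{lem}\label{le:transfer}
Let $E\subset[-\beta,-\alpha]\cup[\alpha,\beta]$ be compact, let $0<\delta\le\alpha/2$, and put
\[
U=\{x+\mathrm{i}y:\ \dist(x,E)\le\delta,\ |y|\le\delta\}.
\]
Let $D$ be real symmetric with spectrum in $E$. Let $X=D+F$ be real and non-singular, with $s_{N+1}(F)\le\delta/2$ for an integer $N\ge0$. Then for every $q\in\mathcal{Q}_\ell$ there is $\tilde q\in\mathcal{Q}_\ell$ such that
\begin{equation}\label{eq:transfer}
\|\tilde q(X)\|\le\frac{6\beta}{\delta}\Big(1+\frac{2\|F\|}{\delta}\Big)^{N}\,
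\prod_{j=1}^N\big(1+\|F\|\,s_j(X^{-1})\big)\ \max_U|q| .
\end{equation}
\end{lem}

{\bf Proof.}
The set $U$ is a finite union of disjoint rectangles, each at least as wide as it is high. Hence $\partial U$ has length at most $8\beta$. Also $|z|\ge\delta$ on $U$.

By truncating the singular value decomposition, write $F=F_1+F_2$ with $\operatorname{rank}F_1\le N$, $\|F_1\|\le\|F\|$ and $\|F_2\|\le\delta/2$. Let $X_0=D+F_2$. Outside the interior of $U$ we have $\dist(z,E)\ge\delta$, so $\|(z-X_0)^{-1}\|\le2/\delta$. There we define the analytic functions
\[
W(z)=(z-X_0)^{-1}F_1,\quad d(z)=\det(I-W(z)),\quad Y(z)=\operatorname{adj}(I-W(z))\,(z-X_0)^{-1}.
\]
Since $z-X=(z-X_0)(I-W(z))$, we have $Y(z)=d(z)(z-X)^{-1}$ for large $z$. The norm of an adjugate is the product of all singular values but the smallest, and $s_j(I-W)\le1+s_j(W)$. With $\Phi=(1+2\|F\|/\delta)^N$ this gives
\[
|d(z)|\le\Phi,\qquad \|Y(z)\|\le2\Phi/\delta .
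\]

The real rational function $d$ tends to $1$ at infinity. So $qd=q_0+e$, where $q_0$ is a real polynomial of degree at most $\ell$, and $e(z)=O(1/z)$ is analytic outside the interior of $U$. The integral of $e(z)(z-X)^{-1}=O(z^{-2})$ over a large circle vanishes. We apply Cauchy's formula on such a circle and then shrink the contour to obtain
\[
q_0(X)=\frac1{2\pi \mathrm{i}}\oint_{\partial U}q(z)Y(z)\,dz,\qquad
\|q_0(X)\|\le\Theta:=\frac{8\beta\Phi}{\pi\delta}\max_U|q| .
\]
As $q_0(z)/z$ is analytic on $U$, we also have
\[
e(0)=-\frac1{2\pi \mathrm{i}}\oint_{\partial U}\frac{q(z)d(z)}{z}\,dz,\qquad |e(0)|\le\Theta/2 .
\]
Therefore $|q_0(0)|\ge|d(0)|-\Theta/2$. Take $\tilde q=q_0/q_0(0)$ if $\Theta\le|d(0)|$, and $\tilde q=1$ otherwise. In both cases $\|\tilde q(X)\|\le2\Theta/|d(0)|$. Finally, $d(0)=\det(X_0^{-1}X)$, so
\[
|d(0)|^{-1}=|\det(I-X^{-1}F_1)|\le\prod_{j=1}^N\big(1+\|F\|\,s_j(X^{-1})\big).
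\]
Since $16/\pi<6$, this proves \eqref{eq:transfer}. \hfill$\Box$

\medskip
We measure the closeness of $k^2$ to resonance by
\[
\Xi=\prod_{j}\max\Big\{1,\ \frac{\eta}{|\mu_j-k^2|}\Big\}.
\]

\begin{thm}\label{th:main}
Assume (A1)--(A3), and let $\K$ be non-singular. For every $\varrho\in(\varrho_\kappa,1)$ there is a constant $c$, depending only on $a,b,c_0,\gamma$ and $\varrho$, such that GMRES with $\Ph$ satisfies
\begin{equation}\label{eq:main}
\|r_\ell\|\le c\,\exp(c\,\eta^{3/2})\ \Xi\ \varrho^{\ell}\,\|r_0\|
\end{equation}
for all $\ell\ge0$ and all right-hand sides.
\end{thm}

{\bf Proof.}
We apply Lemma~\ref{le:transfer} to \eqref{eq:split}, in the coordinates \eqref{eq:coord}, with $E=[a,b]$. Let $q(z)=T_\ell(\zeta(z))/T_\ell(\zeta(0))$, where $T_\ell$ is the Chebyshev polynomial and $\zeta(z)=(a+b-2z)/(b-a)$. Then
\[
|q(z)|\le2\varrho_\kappa^\ell\,\max_{\pm}\big|\zeta\pm\sqrt{\zeta^2-1}\big|^\ell .
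\]
The function $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|$ is continuous and equals $1$ for $z\in[a,b]$. So there is $\delta=\delta(a,b,\varrho)\le a/2$ with $\max_U|q|\le2\varrho^\ell$ for all $\ell$.

By \eqref{eq:sv} we have $\|\mathcal{F}\|\le c$, and we may take $N\le c\eta^{3/2}$. Theorem~\ref{th:nonsing} gives $s_j(X^{-1})\le c\,s_j(\K_0^{-1})$. By \eqref{eq:coord}, $2m$ singular values of $\K_0^{-1}$ are at most $1+\omega\le c$. The others are
\[
\frac{\mu_j+\tau}{|\mu_j-k^2|}\le2\max\Big\{1,\ \frac{\eta}{|\mu_j-k^2|}\Big\}.
\]
The product in \eqref{eq:transfer} is thus at most $c^N\Xi$, and \eqref{eq:main} follows. \hfill$\Box$

\medskip
Each nearby resonance adds only the logarithm of its inverse distance to the number of steps. The next result shows that these contributions usually total $O(k^3)$.

\begin{coro}\label{co:k3}
Let $R$ and $G$ be the Hiptmair--Xu cycles of Theorem~\ref{th:HX}, with the constants $a,b,c_0$ given there. Take $\eta=2\kappa k^2$, $\varrho\in(\varrho_\kappa,1)$ and $\sigma\in(0,1)$. Let $k_0\ge1$, and fix a shape-regular mesh with $2\kappa k_0^2h^2\le1$. For all $k^2\in[k_0^2/2,k_0^2]$ outside a set of relative measure at most $\sigma$, GMRES with $\Ph$ reduces every residual by the factor $\varepsilon\in(0,1)$ within
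\[
\frac{\log(1/\varepsilon)}{\log(1/\varrho)}+\frac{c\,k^3}{\sigma}
\]
steps. The exceptional set may depend on the mesh, while $c$ depends only on $a,b,c_0$ and $\varrho$.
\end{coro}

{\bf Proof.}
Only eigenvalues $\mu_j\le(2\kappa+1)k_0^2$ contribute to $\Xi$. By \eqref{eq:weyl} with $k=k_0$, there are at most $ck_0^3$ of them. Each contributes at most
\[
\frac2{k_0^2}\int_{|s|\le2\kappa k_0^2}\log\frac{2\kappa k_0^2}{|s|}\,ds=8\kappa
\]
to the mean of $\log\Xi$ over $k^2\in[k_0^2/2,k_0^2]$. Markov's inequality gives $\log\Xi\le ck_0^3/\sigma$ outside a set of relative measure at most $\sigma$. It remains to take logarithms in \eqref{eq:main}. \hfill$\Box$

\medskip
Since \eqref{eq:main} holds for every $r_0$, restarted GMRES also attains any factor above $\varrho_\kappa$. A restart length of order $1+\eta^{3/2}+\log\Xi$ suffices, whatever the tolerance.

\subsection{Fixed wave number: comparison of the two preconditioners}\label{sec:compare}

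For a non-empty compact set $E\subset\mathbb{R}\setminus\{0\}$ we define
\[
e_\ell(E)=\min_{q\in\mathcal{Q}_\ell}\max_E|q|,\qquad
\rho(E)=\lim_{\ell\to\infty}e_\ell(E)^{1/\ell},\qquad \nu(E)=\frac1{\log(1/\rho(E))},
\]
with $\nu(E)=0$ if $\rho(E)=0$. The sequence $e_\ell(E)$ is submultiplicative, so the limit exists and $e_\ell(E)\ge\rho(E)^\ell$. The number $1/\nu(E)$ is the value at $0$ of the Green function of $\mathbb{C}\setminus E$ with pole at infinity \cite{DTT}.

We also need a consequence of the characterization of best uniform approximation; see \cite{Gr}. If $e_\ell(E)>0$, there are distinct points $x_0,\dots,x_\ell\in E$ and positive weights $w_0,\dots,w_\ell$ of sum one such that
\begin{equation}\label{eq:dual}
e_\ell(E)^2=\min_{q\in\mathcal{Q}_\ell}\sum_jw_j\,q(x_j)^2 .
\end{equation}
In particular, the worst-case MINRES residual for a self-adjoint matrix with spectrum $E$ is $e_\ell(E)$.

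Consider first exact solves. The spectrum of $\mathcal{P}^{-1}\K$ consists of $1$ and the entries of $\Lambda$, so it lies in $[-\eta/\tau,\eta/\tau]$. On this interval the polynomial $1-(\tau x/\eta)^2$ is bounded by one, and it vanishes at $-\eta/\tau$. Hence the worst-case number of MINRES steps with $\mathcal{M}$ exceeds that with $\mathcal{P}$ by at most two. We shall see that cycles change this.

For the rest of this section we fix $k$ and $\eta$ and consider a sequence of meshes, indexed by $i$, with $m\to\infty$. We assume (A1)--(A3) with constants independent of $i$, and
\begin{equation}\label{eq:gap}
\inf_i\min_j|\mu_j-k^2|>0 .
\end{equation}
Condition \eqref{eq:gap} holds on sufficiently fine shape-regular meshes if $k^2$ is not a Maxwell eigenvalue of $\Omega$ \cite{Bo}. The \emph{asymptotic factor} of a sequence of matrices $X_i$ is
\[
\limsup_{\ell\to\infty}\Big(\limsup_{i\to\infty}\ \max_{\|y\|=1}\ \min_{q\in\mathcal{Q}_\ell}\|q(X_i)y\|\Big)^{1/\ell}.
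\]
It does not change under uniformly equivalent norms, so it applies to GMRES, MINRES and CG alike.

We call a bounded sequence $F_i$ \emph{compact} if $\sup_is_j(F_i)\to0$ as $j\to\infty$. A bounded sequence of symmetric matrices \emph{clusters at} a compact set $E$ if two conditions hold: the number of eigenvalues in each neighborhood of each point of $E$ tends to infinity, and the number outside each neighborhood of $E$ stays bounded. By Weyl's inequalities, adding a compact symmetric sequence preserves this property.

A diagonal argument over intervals with rational endpoints gives a subsequence of meshes along which
\begin{equation}\label{eq:cluster}
\Hh^{-1}H\ \text{ clusters at a set } E,\qquad GL\ \text{ clusters at a set }E_G .
\end{equation}

\begin{lem}\label{le:factor}
Let $D_i$ be symmetric and cluster at a non-empty set $E$ with $0\notin E$. If $X_i-D_i$ is compact and $X_i^{-1}$ is bounded, then the asymptotic factor of $X_i$ is $\rho(E)$.
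\end{lem}

{\bf Proof.}
Let $\varrho>\rho(E)$. Choose $s$ and $q\in\mathcal{Q}_s$ with $\max_E|q|<\varrho^s$, and then $\delta$ so small that $\max_U|q|\le\varrho^s$. Moving each eigenvalue of $D_i$ to a nearest point of $E$ is a compact change. So Lemma~\ref{le:transfer} applies to $q^{\lfloor\ell/s\rfloor}$ with $N$ independent of $i$. The asymptotic factor is therefore at most $\varrho$.

For the converse we may assume $\rho(E)>0$. Fix $\ell$, take the points and weights in \eqref{eq:dual}, and let $\epsilon>0$ be small. The matrix $X_i-D_i$ has norm at most $\epsilon$ on a subspace whose codimension is bounded in $i$. For large $i$, this subspace contains a unit vector $z_j$ from the spectral subspace of $D_i$ for $(x_j-\epsilon,x_j+\epsilon)$. The $z_j$ are orthonormal, and $\|X_iz_j-x_jz_j\|\le2\epsilon$.

Put $y=\sum_j\sqrt{w_j}\,z_j$. The Gram matrix of $y,X_iy,\dots,X_i^\ell y$ differs by $O(\epsilon)$ from the matrix $(\sum_jw_jx_j^{r+t})_{r,t=0}^\ell$. The latter is positive definite, so the constrained least-squares minimum is continuous at it. Letting $\epsilon\to0$ and using \eqref{eq:dual}, we obtain
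\[
\liminf_{i\to\infty}\ \max_{\|y\|=1}\ \min_{q\in\mathcal{Q}_\ell}\|q(X_i)y\|\ge e_\ell(E)\ge\rho(E)^\ell ,
\]
which completes the proof. \hfill$\Box$

\begin{thm}\label{th:factors}
Assume (A1)--(A3) uniformly, together with \eqref{eq:gap} and \eqref{eq:cluster}. Then $E_G\subset E$, and the asymptotic factors are as follows:
\begin{center}
\begin{tabular}{ll}
\hline
method & asymptotic factor\\ \hline
CG for $L$ with $G$ & $\rho(E_G)$\\
CG for $H$ with $\Hh$ & $\rho(E)$\\
GMRES for $\K$ with $\Ph$ & $\rho(E)$\\
MINRES for $\K$ with $\Mh$ & $\rho(E_{\mathcal M})$, where $E_{\mathcal M}=E\cup(-\eta/\tau)E_G$\\ \hline
\end{tabular}
\end{center}
\end{thm}

{\bf Proof.}
We work in the coordinates \eqref{eq:coord}. The first two rows follow from Lemma~\ref{le:factor} with $X_i=D_i$.

By \eqref{eq:weyl}, the sequences $I-\Lambda$ and $R_{22}$ are compact. So is $R_{12}$, because $(R_{ij})^2\le b\,(R_{ij})$ implies $R_{21}R_{12}\le bR_{22}$. Hence $\diag(R_{11},\Gamma)$ differs compactly from $\Hh^{-1}H$ and clusters at $E$. It follows that $E_G\subset E$, and that $\mathcal{D}$ clusters at $E$.

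The sequence $\mathcal{F}$ is compact by \eqref{eq:sv}. The inverse of $\Ph^{-1}\K$ is bounded by Theorem~\ref{th:nonsing} and \eqref{eq:gap}. Lemma~\ref{le:factor} now gives the third row.

The matrix $\Mh^{-1}\K$ is represented by
\[
\begin{pmatrix}R_{11}&R_{12}&0\\ R_{21}&R_{22}+\Gamma&0\\ 0&0&(1+\omega)\Gamma\end{pmatrix}\K_0
=\begin{pmatrix}R_{11}&0&0\\ 0&-\omega\Gamma&\Gamma\\ 0&(1+\omega)\Gamma&0\end{pmatrix}+\text{compact},
\]
and its inverse is bounded by \eqref{eq:A1} and \eqref{eq:gap}. Scaling the third coordinate by $(1+\omega)^{-1/2}$ makes the first term on the right symmetric. It is then orthogonally similar to $\diag(R_{11},\Gamma,-(1+\omega)\Gamma)$. Since $1+\omega=\eta/\tau$, this matrix clusters at $E_{\mathcal M}$, and Lemma~\ref{le:factor} gives the last row. \hfill$\Box$

\medskip
Thus, with $\Ph$, the indefinite system \eqref{eq:K} and the definite matrix $H$ both require $\nu(E)$ steps per unit of $\log(1/\varepsilon)$ as $\varepsilon\to0$. Our last result bounds from below what the extra eigenvalue of the block diagonal preconditioner adds to this.

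\begin{thm}\label{th:price}
Under the assumptions of Theorem~\ref{th:factors},
\begin{equation}\label{eq:add}
\nu(E_{\mathcal M})\ge\nu(E)+\nu(E_G).
\end{equation}
If $E$ and $E_G$ are non-degenerate intervals and $\kappa_G=\max E_G/\min E_G$, then
\begin{equation}\label{eq:mult}
\nu(E_{\mathcal M})\ge\sqrt{\kappa_G}\ \nu(E)+\nu(E_G).
\end{equation}
In particular, $\nu(E_{\mathcal M})\ge(1+\sqrt\kappa)\,\nu(E)$ if $E=E_G=[a,b]$.
\end{thm}

{\bf Proof.}
Let $q(x)=\prod_j(1-\zeta_jx)\in\mathcal{Q}_\ell$ satisfy $|q|\le\varepsilon<1$ on $E_{\mathcal M}$. Replacing each $\zeta_j$ by its real part does not increase $|q|$ on the real axis. Let $\ell_+$ and $\ell_-$ count the positive and the negative $\zeta_j$. The factors with $\zeta_j\le0$ are at least one on $E$, so $\varepsilon\ge e_{\ell_+}(E)$. This gives $\ell_+\ge\nu(E)\log(1/\varepsilon)$. In the same way, $\ell_-\ge\nu(E_G)\log(1/\varepsilon)$, because $\nu$ is invariant under scaling and reflection. Adding the two inequalities and letting $\ell\to\infty$ proves \eqref{eq:add}.

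For \eqref{eq:mult}, write $E=[a_1,b_1]$ and $(\eta/\tau)E_G=[a_2,b_2]$. Put $\kappa_j=b_j/a_j$ and $\nu_j=\nu([a_j,b_j])$. Then $\kappa_G=\kappa_2\le\kappa_1$, and
\begin{equation}\label{eq:one}
\frac1{\nu_j}=\int_0^{a_j}\frac{dx}{\sqrt{(a_j-x)(b_j-x)}}=\log\frac{\sqrt{\kappa_j}+1}{\sqrt{\kappa_j}-1}.
\end{equation}
On the gap $(-a_2,a_1)$ let
\[
w(x)=\big[(a_1-x)(b_1-x)(a_2+x)(b_2+x)\big]^{-1/2},\qquad Z=\int_{-a_2}^{a_1}w(x)\,dx .
\]
The classical formula for the Green function of two intervals \cite{Wi} states that
\[
\frac1{\nu(E_{\mathcal M})}=\int_0^{a_1}(x-x_*)w(x)\,dx,\qquad x_*=\frac1Z\int_{-a_2}^{a_1}x\,w(x)\,dx .
\]
Introduce the measure $d\chi=w(x)w(-y)\,dx\,dy$ on $[0,a_1]\times[0,a_2]$. Substituting $x_*$ gives
\begin{equation}\label{eq:double}
\frac{Z}{\nu(E_{\mathcal M})}=\int(x+y)\,d\chi .
\end{equation}
On the other hand, splitting the integral $Z$ at $0$ and using \eqref{eq:one}, we get
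\[
Z=\int\Big(\nu_2\sqrt{(a_1+y)(b_1+y)}+\nu_1\sqrt{(a_2+x)(b_2+x)}\Big)\,d\chi .
\]
Since $x\le a_1$, the first root is at least $\sqrt{a_1b_1}+y\ge\sqrt{\kappa_1}\,x+y$. Likewise the second is at least $\sqrt{\kappa_2}\,y+x$. Hence
\[
Z\ge\int\Big((\sqrt{\kappa_1}\,\nu_2+\nu_1)\,x+(\sqrt{\kappa_2}\,\nu_1+\nu_2)\,y\Big)\,d\chi .
\]
The function $t\log(1+2/t)$ increases for $t>0$, so \eqref{eq:one} shows that $(\sqrt{\kappa_1}-1)/\nu_1\ge(\sqrt{\kappa_2}-1)/\nu_2$. The coefficient of $x$ is therefore at least that of $y$. Comparison with \eqref{eq:double} yields \eqref{eq:mult}. \hfill$\Box$

\medskip
The case $E=E_G=[a,b]$ does occur under our assumptions. On shape-regular meshes with $h\to0$, take $R_{12}=0$ and $R_{22}=0$, and let $R_{11}$ and $\Gamma$ have equally spaced eigenvalues in $[a,b]$. Then (A1) holds. Assumption (A2) follows from $R\le bR_*$ and the first bound in \eqref{eq:weyl}, which Theorem~\ref{th:HX} makes available. This example also shows that $\varrho_\kappa$ cannot be lowered in Theorem~\ref{th:main}.

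For a given multigrid cycle the sets $E$ and $E_G$ need not be intervals; Theorem~\ref{th:factors} and \eqref{eq:add} apply regardless. These comparisons count steps as the tolerance tends to zero. They do not decide which method is faster at a moderate tolerance, where the initial delay and the cost of orthogonalization in GMRES also matter.

\appendix
\section{Appendix}

Here we verify (A1) and (A2) for the Hiptmair--Xu preconditioner. Let $L_v$ and $M_v$ be the stiffness and mass matrices of the continuous piecewise linear vector fields that vanish on $\partial\Omega$. Let $\Pi$ be the matrix of the edge interpolation $I_h$ on this space, and let $S$ be the diagonal of $H$. With a symmetric positive definite cycle $G_v$ for $L_v+\tau M_v$, the preconditioner is \eqref{eq:HX} with
\[
R=S^{-1}+\Pi G_v\Pi^T .
\]

\begin{thm}\label{th:HX}
Let the mesh be shape-regular and $0<\tau\le h^{-2}$. Suppose the eigenvalues of $GL$ and $G_v(L_v+\tau M_v)$ lie in a fixed compact interval in $(0,\infty)$. Then (A1) and (A2) hold, with $a,b,c_0$ depending only on this interval, on $\Omega$ and on the shape regularity.
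\end{thm}

{\bf Proof.}
The symbol $\lesssim$ hides constants with the stated dependence, and $\|\cdot\|_0$ is the $L^2$ norm.

Assumption (A1) is essentially the theorem of \cite{HX}. We recall the argument to show the uniformity in $\tau$. The number $v^T\Hh v$ is the minimum of
\[
\tilde v^TS\tilde v+w_h^TG_v^{-1}w_h+\tau\,\phi^TG^{-1}\phi
\]
over all splittings $v=\tilde v+\Pi w_h+C\phi$. We have $H\le6S$, $\Pi^TH\Pi\lesssim L_v+\tau M_v$ and $C^THC=\tau L$. Hence $H\lesssim\Hh$.

For the reverse bound we use two known results. First, by \cite{PZ}, every $v\in H_0(\mathrm{curl};\Omega)$ can be written as $v=w+\nabla\psi$, with $w\in H_0^1(\Omega)^3$, $\psi\in H_0^1(\Omega)$ and
\[
\|w\|_0\lesssim\|v\|_0,\qquad \|\nabla w\|_0\lesssim\|\nabla\times v\|_0 .
\]
Second, if $y\in H^1(T)^3$ has constant curl on an element $T$ of diameter $h_T$, then $I_hy$ is well defined, has the same curl, and satisfies $\|y-I_hy\|_{0,T}\lesssim h_T\|\nabla y\|_{0,T}$; see \cite[Lemma 4.6]{Hi}.

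Let $v$ be an edge element function and let $w_h$ be the Scott--Zhang interpolant of $w$. Put $\tilde v=I_h(w-w_h)$, and define $\phi$ by $C\phi=v-I_hw$. Since $\tau h^2\le1$,
\[
\tilde v^TS\tilde v+\|\nabla w_h\|_0^2\lesssim\sum_Th_T^{-2}\|\tilde v\|_{0,T}^2+\|\nabla w_h\|_0^2\lesssim\|\nabla w\|_0^2,
\]
\[
\tau\big(\|w_h\|_0^2+\phi^TL\phi\big)\lesssim\tau\big(\|v\|_0^2+\|w\|_0^2\big)+\tau h^2\|\nabla w\|_0^2 .
\]
Both right-hand sides are $\lesssim v^THv$. So $\Hh\lesssim H$, and (A1) holds.

We prove (A2) for the two terms of $R$ separately. For an edge $e$ of length $h_e$ we have $M_{ee}\lesssim h_e^2A_{ee}\le h_e^2S_{ee}$, and $M$ is at most six times its diagonal. Thus $\lambda_j(S^{-1}M)$ is bounded by a multiple of the $j$th largest $h_e^2$. As $\sum_eh_e^3\lesssim1$, this is $\lesssim j^{-2/3}$.

Next, $\Pi^TM\Pi\lesssim M_v$ and $G_v\lesssim L_v^{-1}$ give
\[
\lambda_j(\Pi G_v\Pi^TM)\lesssim\lambda_j(L_v^{-1}M_v)\lesssim j^{-2/3}.
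\]
The last step follows from the min-max principle, by comparison with the Dirichlet Laplacian on a cube containing $\Omega$. Both terms of $RM$ are self-adjoint in the $M$ inner product, so Weyl's inequality for sums gives (A2). \hfill$\Box$

\end{document}
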